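\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sm}{\sideset{}{'}\sum}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Penalty Window for Global Convergence of Consensus-ADMM on Nonconvex QCQP with Strongly Convex Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the unmodified consensus-alternating direction method of multipliers (ADMM) converges from every initialization to the global minimizer of a nonconvex quadratically constrained quadratic program, provided that the objective is strongly convex and the penalty $\rho$ lies in a window. The penalty must be large relative to the multipliers of a Karush-Kuhn-Tucker point, and small relative to the curvature of the objective. For arbitrary quadratic inequalities the window is explicit, and its two ends are sharp in the worst case up to absolute constants. For $m$ incoherent nonconvex constraints with well-conditioned gradients and small multipliers, $\rho$ may be a small multiple of $m^{-1/2}$, and the error decays like $\exp(-ck/\sqrt m)$. With a well-conditioned objective and a bounded unconstrained minimizer, this covers Gaussian problems in $\mathbb C^n$ with up to a constant times $n/\log n$ constraints. For that choice of penalty, the order $n/\log n$ is sharp.
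\end{abstract}

\begin{keyword}
Consensus-ADMM, global convergence, penalty parameter, quadratically constrained quadratic program
\end{keyword}
\end{frontmatter}

\section{Introduction}
The consensus-alternating direction method of multipliers (ADMM) of Huang and Sidiropoulos \cite{HS} splits a quadratically constrained quadratic program (QCQP) with $m$ constraints into $m$ projections. Each projection involves one constraint and can be computed exactly, even if that constraint is nonconvex. In \cite{HS}, limit points are shown to be Karush-Kuhn-Tucker (KKT) points under the hypothesis that the residuals vanish. Huang, So and Zoubir \cite{HSZ} sought to remove this hypothesis. For an objective matrix $A_0\succ0$, they derive monotonicity of the augmented Lagrangian when $\rho>\sqrt{C/m}\,\lambda_{\max}(A_0)$. Here $C$ must bound a certain ratio of dual increments at every iteration. For $m>1$, its value rests on a statistical heuristic. Lower boundedness rests on simulations started at a known feasible point. This leaves open when the method converges from an arbitrary point, and whether it then solves the problem.

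The general theory of nonconvex ADMM does not settle these questions. The analyses in \cite{HLR,WYZ,TP} control the dual variables through a smooth block, whereas here the objective controls only their sum. Lin et al.\ \cite{Lin} recently treated two nonsmooth blocks with a large fixed penalty, under a subtransversality condition. They obtain KKT points. When the constraint set is split off, they need a nearly consistent initialization, and they exhibit a two-cycle without it. The results of \cite{Harwood,Xie} are local. Strong convexity is used to offset nonconvexity in \cite{GHY,BS}. However, the indicator of a nonconvex set is not weakly convex, and the restricted strong convexity condition of \cite{BS} already fails for the constraint $|h^{\mathrm H}x|\ge1$. For the related Douglas-Rachford feasibility method, global results are known for special pairs of sets, such as a line and a sphere \cite{Benoist}, or a half-space and a second set \cite{ABT}.

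In this paper, we show that bounding $\rho$ from \emph{above} as well as from below yields convergence to the global minimizer. This holds for all initial primal and dual variables and all choices among non-unique projections. Assuming $A_0\succ0$, we prove the following.
\begin{enumerate}[label=\roman*)]
\item For arbitrary quadratic inequalities, it suffices that some KKT pair $(x^*,\lambda^*)$ satisfies
\[
12\max_i\lambda_i^*\max\{0,-\lambda_{\min}(A_i)\}\le\rho\le\lambda_{\min}(A_0)/(12m).
\]
For sparse constraints, $m$ can be replaced by their overlap (Theorem \ref{t1}).
\item For many incoherent nonconvex constraints with well-conditioned gradients and small multipliers, $\rho$ can be a small multiple of $m^{-1/2}$, which is the scale suggested by \cite{HSZ}. The convergence is then linear, on a time scale of $O(\sqrt m)$ iterations (Theorem \ref{t2}).
\item For Gaussian constraints and a well-conditioned objective with a bounded unconstrained minimizer, ii) applies up to $m$ of order $n/\log n$. From a larger multiple of $n/\log n$ up to a small multiple of $n$, with independent Gaussian right-hand sides, the same penalty rule fails from every initialization (Theorem \ref{t3}).
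\end{enumerate}
Since QCQP is NP-hard, some restriction on the instance is to be expected. Our conditions imply that the semidefinite relaxation is exact, as in the low-noise regime of \cite{CAPT}. The iteration still uses discontinuous projections onto nonconvex sets, and with a larger penalty it can stop at a non-optimal point (Remark \ref{sharp}). The main idea is that the energy gained when a projection jumps across a quadric is largely lost again at the next projection.

Section \ref{s2} recalls the algorithm, and Section \ref{s3} proves the two deterministic theorems. Section \ref{s4} treats random problems, and Section \ref{s5} concludes.

\textit{Notation:} We regard $\mathbb C^n$ as a real Euclidean space with $\ip xy=\Re\{x^{\mathrm H}y\}$ and norm $|\cdot|$. Sections \ref{s2} and \ref{s3} apply equally to $\mathbb R^n$. The operator norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. For any sequence, $\Delta x^k=x^k-x^{k-1}$. Sums over $i$ run from $1$ to $m$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The dependence of the constants $c,C>0$ is specified in each proof.

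\section{Problem Statement and Consensus-ADMM}\label{s2}
For Hermitian $A_0,\dots,A_m$, put
\[
Q_i(x)=\ip x{A_ix},\qquad g_i(x)=Q_i(x)-2\ip{b_i}x-c_i,\qquad a_i(x)=A_ix-b_i,
\]
with $c_0=0$. Thus $g_i(x+h)=g_i(x)+2\ip{a_i(x)}h+Q_i(h)$. We assume $A_0\succ0$ and consider
\begin{equation}\label{qcqp}
\min_x\ g_0(x)\quad\text{s.t.}\quad x\in\mathcal C_i\triangleq\{g_i\le0\},\quad i=1,\dots,m.
\end{equation}
Let $\alpha_i=(-\lambda_{\min}(A_i))_+$, and call constraint $i$ nonconvex if $\alpha_i>0$. A KKT pair consists of a feasible $x^*$ and $\lambda^*\in\mathbb R_+^m$ with $\lambda_i^*g_i(x^*)=0$ and $a_0(x^*)+\sum_i\lambda_i^*a_i(x^*)=0$.

Given $\rho>0$ and arbitrary $x^0,u_1^0,\dots,u_m^0$, the consensus-ADMM, in the order used in \cite{HSZ}, is
\begin{subequations}\label{admm}
\begin{align}
z_i^k&\in\arg\min_{z\in\mathcal C_i}|z-x^{k-1}+u_i^{k-1}|^2,\label{zup}\\
x^k&=(A_0+m\rho I)^{-1}\Big[b_0+\rho\sum_i(z_i^k+u_i^{k-1})\Big],\\
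u_i^k&=u_i^{k-1}+z_i^k-x^k.
\end{align}
\end{subequations}
A \emph{trajectory} is any sequence satisfying (\ref{admm}). Its augmented Lagrangian values are $\mathcal L^k=g_0(x^k)+\rho\sum_i(|z_i^k-x^k+u_i^k|^2-|u_i^k|^2)$.

Define the normal vectors $v_i^k=x^{k-1}-u_i^{k-1}-z_i^k$ and the extrapolated points $\xi^{k+1}=2x^k-x^{k-1}$. For $k\ge1$, the updates give
\begin{equation}\label{basic}
u_i^k=-\Delta x^k-v_i^k,\qquad \rho\sum_iu_i^k=a_0(x^k),\qquad z_i^{k+1}+v_i^{k+1}=\xi^{k+1}+v_i^k.
\end{equation}
The middle identity is the one emphasized in \cite{HSZ}.

A nonconvex constraint is strictly feasible. Hence the optimality conditions for a QCQP with one constraint \cite{More} apply to (\ref{zup}): if $\alpha_i>0$, there is $\mu_i^k\ge0$ such that
\begin{equation}\label{slemma}
v_i^k=\mu_i^ka_i(z_i^k),\qquad \mu_i^kg_i(z_i^k)=0,\qquad I+\mu_i^kA_i\succeq0 .
\end{equation}
In particular, $\mu_i^k\le1/\alpha_i$.

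\section{Convergence Analysis}\label{s3}
Fix a KKT pair $(x^*,\lambda^*)$. Put $\mu^*=\lambda^*/\rho$, $v_i^*=\mu_i^*a_i(x^*)$, $u_i^*=-v_i^*$, and
\[
V^k=m|x^k-x^*|^2+\sum_i|u_i^k-u_i^*|^2 .
\]
This is the usual energy of convex ADMM \cite{Boyd}. In the next two identities and in both proofs, \emph{we translate the variables so that $x^*=0$}. Then $g_i(0)\le0$, $\mu_i^*g_i(0)=0$, and (\ref{basic}) gives
\begin{equation}\label{force}
m\Delta x^k=-\rho^{-1}A_0x^k-\sum_i(v_i^k-v_i^*).
\end{equation}
We also have, for $k\ge1$,
\begin{equation}\label{energy}
\Delta V^k=-\frac2\rho Q_0(x^k)-\sum_iS_i^k,\qquad S_i^k\triangleq|z_i^k-x^{k-1}|^2+2\ip{v_i^k-v_i^*}{z_i^k}.
\end{equation}
Indeed, $v_i^k-v_i^*=-\Delta x^k-(u_i^k-u_i^*)$, $z_i^k=x^k+\Delta u_i^k$ and $\sum_i(u_i^k-u_i^*)=A_0x^k/\rho$. Therefore
\[
-2\sum_i\ip{v_i^k-v_i^*}{z_i^k}=\Delta V^k+\frac2\rho Q_0(x^k)+\sum_i|\Delta x^k+\Delta u_i^k|^2,
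\]
and $\Delta x^k+\Delta u_i^k=z_i^k-x^{k-1}$. The difficulty is that $S_i^k$ can be negative for a nonconvex constraint.

\subsection{Arbitrary constraints}
For a nonconvex constraint, let $P_i$ be the orthogonal projector onto any subspace containing $b_i$ and the range of $A_i$. This requirement is invariant under translation, and $P_i=I$ is always allowed. For a convex constraint, let $P_i=0$.

\begin{theorem}\label{t1}
Let $A_0\succ0$, let $(x^*,\lambda^*)$ be a KKT pair, and suppose that $\rho>0$ satisfies
\begin{equation}\label{window}
12\max_i\lambda_i^*\alpha_i\le\rho\qquad\text{and}\qquad 12\rho\sum_iP_i\preceq A_0 .
\end{equation}
Then $x^*$ is the unique global minimizer of (\ref{qcqp}), and for every trajectory:
\begin{itemize}
\item $\sum_{k\ge1}\big(|x^k-x^*|^2+\sum_i|z_i^k-x^*|^2\big)<\infty$, so that $x^k\to x^*$ and $z_i^k\to x^*$;
\item the dual variables are bounded, and $\mathcal L^k\to g_0(x^*)$.
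\end{itemize}
\end{theorem}

\begin{proof}
Since $A_i\succeq-\alpha_iP_i$, we have $A_0+\sum_i\lambda_i^*A_i\succeq\frac{143}{144}A_0\succ0$. Thus $x^*$ is the unique minimizer of $g_0+\sum_i\lambda_i^*g_i$, and hence of (\ref{qcqp}).

Firstly, we compare two consecutive projections. Fix a nonconvex constraint and drop its index. Put
\[
\zeta^k=z^k+v^k,\qquad \hat z^k=Pz^k,\qquad E^k=|P\zeta^k|^2-|v^k|^2=|\hat z^k|^2+2\ip{v^k}{z^k},
\]
where we used $Pv^k=v^k$, a consequence of (\ref{slemma}). Since $g=g\circ P$, the distance from $P\zeta^k$ to $\mathcal C$ is $|v^k|$. Hence
\begin{equation}\label{compare}
E^k\ge2\ip{\zeta^k}y-|y|^2\qquad\text{whenever }y=Py\in\mathcal C .
\end{equation}
Taking $y=0$ shows that $E^k\ge0$. We claim that, for each $k\ge1$, there is $\sigma\in\{0,1\}$ with
\begin{equation}\label{twostep}
E^k+2E^{k+1}\ge\tfrac12|\hat z^k|^2-2\sigma\ip{\xi^{k+1}}{\hat z^k}.
\end{equation}
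If $\ip{v^k}{z^k}\ge0$, this holds with $\sigma=0$. Otherwise $\mu^k>0$. The quadratic $\phi(t)=g(tz^k)$ then satisfies $\phi(1)=0$ and $\phi'(1)<0$, that is,
\[
\phi(t)=(1-t)\big(g(0)-tQ(z^k)\big),\qquad Q(z^k)<g(0)\le0 .
\]
It follows that $\phi(t)\le0$ for all $t\le0$: \emph{the whole ray opposite to $z^k$ is feasible}. We may therefore use $y=-\hat z^k/2$ in (\ref{compare}) at time $k+1$. As $\zeta^{k+1}=\xi^{k+1}+v^k$, this gives
\[
2E^{k+1}\ge-2\ip{\xi^{k+1}}{\hat z^k}-2\ip{v^k}{z^k}-\tfrac12|\hat z^k|^2 .
\]
Adding $E^k$ proves (\ref{twostep}) with $\sigma=1$.

Next, we bound $S^k$. The first condition in (\ref{window}) gives
\[
-2\ip{v^*}{z^k}=\mu^*\big(Q(z^k)-g(z^k)\big)\ge-\tfrac1{12}|\hat z^k|^2 .
\]
Since $E^k+\frac23\Delta E^{k+1}=\frac13(E^k+2E^{k+1})$, inequality (\ref{twostep}) yields
\[
S^k+\tfrac23\Delta E^{k+1}\ge|(I-P)(z^k-x^{k-1})|^2+|Px^{k-1}|^2+\tfrac1{12}|\hat z^k|^2-\ip{\eta}{\hat z^k},
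\]
where $\eta=2x^{k-1}$ if $\sigma=0$, and $\eta=\frac43(x^k+x^{k-1})$ if $\sigma=1$. Using $\ip\eta{\hat z^k}\le\frac1{13}|\hat z^k|^2+\frac{13}4|P\eta|^2$, we obtain in both cases
\begin{equation}\label{node}
S^k+\tfrac23\Delta E^{k+1}\ge D^k-12|Px^{k-1}|^2-\tfrac{104}9|Px^k|^2,
\end{equation}
where $D^k=|(I-P)(z^k-x^{k-1})|^2+\frac1{156}|Pz^k|^2$. For a convex constraint, (\ref{node}) holds with $P=0$ and $E^k\triangleq0$, by monotonicity of the normal cone.

Lastly, define
\[
W^k=V^k-\tfrac23\sum_iE_i^{k+1}+\rho^{-1}Q_0(x^k).
\]
By (\ref{energy}), (\ref{node}) and the second condition in (\ref{window}),
\begin{equation}\label{descent}
\Delta W^k\le-\frac{Q_0(x^k)}{27\rho}-\sum_iD_i^k .
\end{equation}
For $k\ge1$, we have $\sum_i|x^k-u_i^k+u_i^*|^2=V^k-2Q_0(x^k)/\rho\le V^k$. Consequently,
\[
\sum_iE_i^{k+1}\le\sum_i|x^k-u_i^k|^2\le\tfrac54V^k+5\sum_i|u_i^*|^2,
\]
and $W^k\ge\frac16V^k-\frac{10}3\sum_i|u_i^*|^2$. Thus $V^k$ is bounded, and the right-hand side of (\ref{descent}) is summable. Both assertions follow.
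\end{proof}

\begin{remark}\label{sharp}
Neither condition in (\ref{window}) can be weakened by more than an absolute factor in general. Suppose that the active gradients at $x^*$ are linearly independent. By (\ref{basic}) and (\ref{slemma}), a fixed point with $x=x^*$ then exists only if $\rho\ge\max_i\lambda_i^*\alpha_i$.

For the upper end, take $n=1$ and minimize $|x-1|^2$ subject to $m$ copies of $|x|^2\ge1$. Here $x^*=1$ and $\lambda^*=0$, so Theorem \ref{t1} applies for $\rho\le1/(12m)$. For every $\rho>2/m$, the non-optimal point $x=z_i=-1$, $u_i=-2/(m\rho)$ is fixed by (\ref{admm}).
\end{remark}

\begin{remark}
Theorem \ref{t1} needs no constraint qualification beyond the existence of the KKT pair. It allows $m>n$, as well as equalities written as two inequalities. If each variable occurs in at most $d$ nonconvex constraints, then coordinate projectors give $\sum_iP_i\preceq dI$, and the upper end of the window does not depend on $m$.

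The theorem also covers low-noise estimation under any system of quadratic inequalities. Let $\bar x$ be feasible, and suppose that some $h$ satisfies $\ip{a_i(\bar x)}h<0$ for all active $i$. Consider the objective $|x-y|^2$ with $y$ close to $\bar x$. Any minimizer lies within $2|y-\bar x|$ of $\bar x$ and is thus a KKT point. Pairing the stationarity equation with $h$ gives $\sum_i\lambda_i^*=O(|y-\bar x|)$. Hence (\ref{window}) holds with $\rho=1/(12m)$ for all $y$ sufficiently close to $\bar x$.
\end{remark}

\subsection{Many incoherent constraints}
For dense matrices, Theorem \ref{t1} adds the negative curvatures of all constraints. We now exploit cancellation between them. For $\eta\in\mathbb R^m$, write $A(\eta)=\sum_i\eta_iA_i$ and $N\eta=\sum_i\eta_ia_i(x^*)$. Given $K\ge1$, we make the following assumptions:
\begin{enumerate}[label=A\arabic*)]
\item $I\preceq A_0\preceq KI$ and $\alpha_i\ge1/K$ for all $i\ge1$. For all $\eta$, $\|A(\eta)\|\le K|\eta|$ and $|\eta|/K\le|N\eta|\le K|\eta|$.
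\item $\sum_i\alpha_i^{-2}A_i^2\preceq\frac m2I$.
\item For each $x$, at most $K\sqrt m$ indices satisfy $|a_i(x)|<(1+|x-x^*|)/K$.
\end{enumerate}

\begin{theorem}\label{t2}
There are $\eps_0,c,C>0$, depending only on $K$, with the following property. Suppose that A1)--A3) hold at a KKT pair, and that
\[
0<\eps\le\eps_0,\qquad m\ge\eps^{-4},\qquad \rho=\eps/\sqrt m,\qquad \max_i\lambda_i^*\le\eps^2\rho .
\]
Then $x^*$ is the unique global minimizer of (\ref{qcqp}), and every trajectory satisfies
\begin{equation}\label{rate}
V^k\le Cm^5(1+V^0)\exp(-c\eps k/\sqrt m),\qquad k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Implied constants depend only on $K$. We repeatedly use
\[
\rho\sqrt m=\eps,\qquad (m\rho)^{-1}\le\eps,\qquad \eps^{-1}\le m^{1/4},\qquad \mu_i^k\le K,\qquad\mu_i^*\le\eps^2,
\]
together with $\|A_i\|\le K$ and $|a_i(0)|\asymp1$. Since $\|A(\lambda^*)\|\le K\eps^3<1$, global optimality and uniqueness follow as in Theorem \ref{t1}.

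For $k\ge2$, define
\begin{gather*}
h_i^k=z_i^k-\xi^k=-\Delta v_i^k,\qquad e_i^k=(I+\mu_i^kA_i)h_i^k,\qquad G_i^k=\ip{h_i^k}{e_i^k}-\mu_i^kg_i(0),\\
\ell_i^k=\ip{a_i(0)}{\xi^k},\qquad\gamma_i^k=g_i(\xi^k)-g_i(0)=2\ell_i^k+Q_i(\xi^k).
\end{gather*}
An omitted time index always means $k$. By A1) and duality, $|\ell|\le K|\xi|$ and $\sum_iQ_i(\xi)^2\le K^2|\xi|^4$. From (\ref{slemma}) we get $G_i\ge0$ and
\begin{equation}\label{ray}
v_i^{k-1}=\mu_ia_i(\xi)+e_i,\qquad |e_i|^2\lesssim G_i .
\end{equation}
Expanding $g_i(\xi)$ about $z_i$ gives $2\ip{v_i}{h_i}=\mu_iQ_i(h_i)-\mu_ig_i(\xi)$. Hence
\begin{equation}\label{norm}
|v_i^{k-1}|^2-|v_i^k|^2=|h_i|^2+2\ip{v_i}{h_i}=G_i-\mu_i\gamma_i .
\end{equation}
We measure the error and the size of the increments by
\begin{gather*}
G^k=\sum_iG_i^k,\qquad Y_k=G^k+\rho^{-1}|x^k|^2+\rho|\mu^k-\mu^*|^2,\qquad \bar Y_k=\sum_{|j-k|\le3}Y_j,\\
H_k^2=G^k+\sum_i\big(|h_i^k|^2+|h_i^{k-1}|^2\big)+m\sum_{j=k-2}^k|\Delta x^j|^2 .
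\end{gather*}
The goal is to bound any sum of consecutive $Y_k$ by terms near its two ends. In Steps i)--v), all times are large enough for the quantities involved to be defined.

\medskip
\textit{Step i): Variation of the lengths $|v_i^k|$.} We show that, for $j\ge1$,
\begin{equation}\label{modulus}
\sum_i\big(|v_i^k|-|v_i^{k-j}|\big)^2\lesssim\sum_{l=k-j+1}^k\big(G^l+(\sqrt m+j)|\xi^l|^2\big).
\end{equation}
By (\ref{ray}),
\begin{equation}\label{muv}
\big|\mu_i|a_i(0)|-|v_i^{k-1}|\big|\lesssim\sqrt{G_i}+|\xi| .
\end{equation}
Inserting this in (\ref{norm}) gives
\[
\big||v_i^k|^2-|v_i^{k-1}|^2\big|\lesssim|v_i^{k-1}||\ell_i|+\Gamma_i^k,\qquad \Gamma_i^k\triangleq G_i+\ell_i^2+|\xi||\ell_i|+|Q_i(\xi)|,
\]
where $\sum_i\Gamma_i^k\lesssim G+\sqrt m|\xi|^2$. Take $\sigma>(\sum_l\Gamma_i^l)^{1/2}$, with $l$ ranging as in (\ref{modulus}). The increment of $(|v_i^l|^2+\sigma^2)^{1/2}$ at time $l$ is $O(|\ell_i^l|+\Gamma_i^l/\sigma)$. Therefore $\big||v_i^k|-|v_i^{k-j}|\big|\lesssim\sum_l|\ell_i^l|+\sigma$. Letting $\sigma$ decrease to its lower bound, squaring, and summing over $i$ proves (\ref{modulus}).

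\medskip
\textit{Step ii): Control of the increments.} By (\ref{ray}) at time $k+1$,
\[
\sum_i(v_i^k-v_i^*)=N(\mu^{k+1}-\mu^*)+A(\mu^{k+1})\xi^{k+1}+\sum_ie_i^{k+1}.
\]
Thus (\ref{force}) gives $m|\Delta x^k|^2\lesssim G^{k+1}+\eps(Y_{k-1}+Y_k+Y_{k+1})$.

Again by (\ref{ray}), $v_i^{k-1}$ and $v_i^k$ lie within $|e_i^k|$ and $|e_i^{k+1}|+K^2|\Delta\xi^{k+1}|$, respectively, of the same ray $\mathbb R_+a_i(\xi^k)$. On this ray, the distance between two points is the difference of their norms. Hence
\[
|h_i|\lesssim\big||v_i^k|-|v_i^{k-1}|\big|+|e_i^k|+|e_i^{k+1}|+|\Delta\xi^{k+1}| .
\]
Combining these bounds with (\ref{modulus}) for $j=1$, we obtain
\begin{equation}\label{Hbound}
H_k^2\lesssim\sum_{|j-k|\le3}(G^j+\eps Y_j)\lesssim\bar Y_k .
\end{equation}

\medskip
\textit{Step iii): A corrected primal variable.} By (\ref{slemma}), equation (\ref{force}) reads
\begin{equation}\label{force2}
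m\Delta x=-\rho^{-1}A_0(x-p)-A(\mu)\xi-\sum_i\mu_iA_ih_i,\qquad p^k\triangleq-\rho A_0^{-1}N(\mu^k-\mu^*).
\end{equation}
Note that $|p|\asymp\rho|\mu-\mu^*|\lesssim\eps$. The last sum in (\ref{force2}) is too large to be treated as an error, so we absorb its main part into a change of variable.

Let $\Pi_i^k$ be the orthogonal projector onto $a_i(z_i^k)^\perp$. Put $B_i=\mu_i^2A_i\Pi_iA_i$ and $M=\sum_iB_i$, so that $0\preceq M\preceq\frac m2I$ by A2). Define $\tilde x^k$ by
\begin{equation}\label{xtilde}
m(x-\tilde x)=\sum_iB_i(z_i-\tilde x),\quad\text{equivalently}\quad(mI-M)(x-\tilde x)=\sum_iB_i(z_i-x).
\end{equation}
Since $\xi^k-x^k=\Delta x^{k-1}-\Delta x^k$, it follows that
\begin{equation}\label{close}
|x^k-\tilde x^k|+|x^{k-1}-\tilde x^{k-1}|+|\xi^k-\tilde x^k|+|\Delta\tilde x^k|\lesssim H/\sqrt m .
\end{equation}
Taking differences in the first form of (\ref{xtilde}) and using (\ref{force2}), we get
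\begin{gather}
(mI-M)\Delta\tilde x=-\rho^{-1}A_0(x-p)-A(\mu)\xi-\sum_if_i,\label{force3}\\
f_i\triangleq\mu_iA_ih_i+B_i\Delta z_i+(\Delta B_i)(z_i^{k-1}-\tilde x^{k-1}).\nonumber
\end{gather}

Let $s=1+|\xi|$ and $\delta_i=\sqrt{G_i}+|h_i^k|+|h_i^{k-1}|+H/\sqrt m$. Then $\sum_i\delta_i^2\lesssim H^2$. Both $|\Delta z_i|$ and $|z_i^{k-1}-\tilde x^{k-1}|$ are $O(\delta_i)$, so $|f_i|\lesssim\delta_i$ for all $i$. We claim that
\begin{equation}\label{good}
|f_i|\lesssim(\delta_i^2+|\gamma_i|)/s\qquad\text{if }|a_i(\xi)|\ge s/K .
\end{equation}
This is clear if $\delta_i\ge cs$. Otherwise, for small $c$, both $|a_i(z_i^k)|$ and $|a_i(z_i^{k-1})|$ are at least $s/(2K)$. By (\ref{slemma}),
\[
h_i=-(\Delta\mu_i)a_i(z_i)-\mu_i^{k-1}A_i\Delta z_i .
\]
Hence $|\Delta\mu_i|\lesssim\delta_i/s$. Also $\|\Delta\Pi_i\|\lesssim|\Delta z_i|/s$, and so $\|\Delta B_i\|\lesssim\delta_i/s$. The same identity gives
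\[
\mu_iA_ih_i+B_i\Delta z_i=\mu_iA_i(I-\Pi_i)h_i+\mu_i(\Delta\mu_i)A_i\Pi_iA_i\Delta z_i .
\]
By (\ref{norm}), $\mu_i|(I-\Pi_i)h_i|=|\ip{v_i}{h_i}|/|a_i(z_i)|\lesssim(\delta_i^2+|\gamma_i|)/s$. This proves (\ref{good}).

By A3) and the Cauchy-Schwarz inequality, the indices not covered by (\ref{good}) contribute $O(m^{1/4}H)$ to $\sum_i|f_i|$. Moreover, $\sum_i|\gamma_i|/s+|A(\mu)\xi|\lesssim\sqrt m|\xi|$ and $|x-\tilde x|/\rho\lesssim m^{1/4}H$. Thus (\ref{force3}) becomes
\begin{equation}\label{reduced}
(mI-M)\Delta\tilde x=-\rho^{-1}A_0(\tilde x-p)+O(L+\Theta),
\end{equation}
where
\[
L=\sqrt m|\xi|+m^{1/4}H,\qquad\Theta=\min\{H^2/s,\sqrt mH\},\qquad\rho L^2\lesssim\eps\bar Y .
\]

\medskip
\textit{Step iv): The primal variable follows the multipliers.} Let $J=\lceil m\rho\rceil$. For small $\eps_0$, we have $3\le J\le\sqrt m$ and $\rho J\le2\eps^2$. Fix $3J\le k_0<k_1$, and let $\sum'$ denote summation over $k_0<k\le k_1$. Put
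\[
Z=\Sm Y_k,\qquad\beta_k=\rho^{-1}\bar Y_k+\sum_{j=k-2J}^kY_j,\qquad\beta=\beta_{k_0}+\beta_{k_1}.
\]
Then $\sum'\bar Y\lesssim Z+\beta$, and (\ref{Hbound}) gives $\sum'H^2\lesssim\sum'G+\eps Z+\beta$.

For $1\le j\le J$, (\ref{modulus}) and (\ref{muv}) imply
\[
|\mu^k-\mu^{k-j}|^2\lesssim\sum_{l=k-J}^k\big(G^l+\sqrt m|\xi^l|^2\big)+m|\xi^k|^2+m|\xi^{k-j}|^2 .
\]
Consequently, $\rho^{-1}\sum'|p^k-p^{k-j}|^2\lesssim(\rho J+m\rho^2)(Z+\beta)\lesssim\eps^2(Z+\beta)$. The moving average $\bar p^k=J^{-1}\sum_{j=0}^{J-1}p^{k-j}$ therefore satisfies
\begin{equation}\label{average}
\Sm\big(\rho^{-1}|p-\bar p|^2+\rho m^2|\Delta\bar p|^2\big)\lesssim\eps^2(Z+\beta).
\end{equation}
Let $w=\tilde x-\bar p$ and $\tilde L=L+|p-\bar p|/\rho+m|\Delta\bar p|$. By (\ref{reduced}) and (\ref{average}),
\[
(mI-M)\Delta w=-\rho^{-1}A_0w+O(\tilde L+\Theta),\qquad\rho\Sm\tilde L^2\lesssim\eps Z+\beta .
\]

For $\tau\in\{\eps,\infty\}$, put $\omega=Q_0(w)^{1/2}$, $\omega_\tau=\min\{\omega,\tau\}$ and $\Phi(w)=\int_0^\omega\min\{t,\tau\}\,dt$. The function $\Phi$ is convex, with gradient $(\omega_\tau/\omega)A_0w$, read as zero at $w=0$. Since $I\preceq m(mI-M)^{-1}\preceq2I$ and $A_0\succeq I$,
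\[
m\Delta\Phi\le m\ip{\nabla\Phi(w)}{\Delta w}\le-\frac{\omega_\tau\omega}\rho+C\omega_\tau(\tilde L+\Theta)\le-\frac{\omega_\tau\omega}{2\rho}+C'\rho\tilde L^2+C\omega_\tau\Theta .
\]
For $\tau=\eps$, we have $\omega_\tau\Theta\le\eps H^2$. For $\tau=\infty$, the bound $\omega\lesssim s+H/\sqrt m$ gives $\omega\Theta\lesssim H^2$. At time $k_0$, $m\Phi\lesssim m|x|^2+H^2+m|\bar p|^2\lesssim\beta$. Summing over $k$ in the two cases yields
\begin{equation}\label{follow}
\frac1\rho\Sm\min\{|w|^2,\eps|w|\}\lesssim\eps Z+\beta,\qquad\frac1\rho\Sm|w|^2\lesssim\Sm G+\eps Z+\beta .
\end{equation}

\medskip
\textit{Step v): The dual energy.} Let $U^k=\sum_i|v_i^k-v_i^*|^2$ and $q^k=\sum_i\mu_i^*A_i(v_i^k-v_i^*)$. Expanding $\mu_i^*g_i(\xi+h_i)\le0$ gives
\[
2\ip{v_i^*}{h_i}\le-\mu_i^*\big(\gamma_i+2\ip{A_i\xi}{h_i}+Q_i(h_i)\big).
\]
Together with (\ref{norm}), this yields
\begin{align}
\Delta U&\le-G+\sum_i(\mu_i-\mu_i^*)\gamma_i+2\ip\xi{\Delta q}+C\eps^2H^2\nonumber\\
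&\le-G-\frac2\rho\ip{A_0p}\xi+2\ip{\tilde x}{\Delta q}+C'\eps\bar Y .\label{dual}
\end{align}
In the second line we used $\|A(\mu-\mu^*)\|\lesssim\sqrt m$, $|\Delta q|\lesssim\eps^2\sqrt mH$ and (\ref{close}).

We sum the term $\ip{\tilde x}{\Delta q}$ by parts. By (\ref{ray}),
\[
\sqrt{U^{k-1}}\lesssim\Lambda+\sqrt G,\qquad\Lambda\triangleq|\mu-\mu^*|+\sqrt m|\xi|\lesssim\min\big\{\sqrt m\,s,(\bar Y/\rho)^{1/2}\big\}.
\]
Hence $|q^{k-1}|\lesssim\eps^2\sqrt m(\Lambda+H)$. The first of these bounds at time $k+1$ also gives $U^k\lesssim\bar Y_k/\rho$. By (\ref{reduced}), $m|\Delta\tilde x|\lesssim(\bar Y/\rho)^{1/2}+H^2/s$. Using this against $\Lambda$, and (\ref{close}) against $H$, we find
\[
|\ip{\Delta\tilde x^k}{q^{k-1}}|\lesssim\frac{\eps^2\Lambda}{\sqrt m}\Big((\bar Y/\rho)^{1/2}+\frac{H^2}s\Big)+\eps^2H^2\lesssim\eps\bar Y .
\]
The boundary terms satisfy $|\ip{\tilde x^k}{q^k}|\lesssim m|\tilde x^k|^2+U^k\lesssim\beta_k$. Therefore $|\sum'\ip{\tilde x}{\Delta q}|\lesssim\eps Z+\beta$.

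Now insert $\xi=p+w+(\bar p-p)+(\xi-\tilde x)$ in (\ref{dual}) and sum. By (\ref{close}) and (\ref{average}),
\[
\Sm\Big(G+\frac{|p|^2}\rho\Big)\lesssim\frac1\rho\Sm|p||w|+\eps Z+\beta\lesssim\sqrt\eps\,Z+\sqrt{Z\beta}+\beta .
\]
The last step uses the first bound in (\ref{follow}), with Cauchy-Schwarz where $|w|\le\eps$, and with $|p|\lesssim\eps$ elsewhere. Similarly, the decomposition $x=p+w+(\bar p-p)+(x-\tilde x)$ and the second bound in (\ref{follow}) give $Z\lesssim\sum'(G+|p|^2/\rho)+\eps Z+\beta$. Thus $Z\lesssim\sqrt\eps Z+\sqrt{Z\beta}+\beta$. For small $\eps_0$, we conclude that
\begin{equation}\label{ends}
\sum_{k_0<k\le k_1}Y_k\lesssim\beta_{k_0}+\beta_{k_1}.
\end{equation}

\medskip
\textit{Step vi): Linear convergence.} We first exclude exponential growth. By (\ref{slemma}), $\ip{v_i}{z_i}=-\mu_ig_i(0)-\mu_i\ip{a_i(0)}{z_i}$. Hence
\[
S_i\ge|z_i-x^{k-1}|^2-C|z_i|\ge-C'(1+|x^{k-1}|).
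\]
Then (\ref{energy}) gives $\Delta V^k\le(|x^{k-1}|^2-2|x^k|^2)/\rho+Cm^2$, so that $V^k\lesssim V^0+m^2k$. By (\ref{norm}) and (\ref{basic}), $G^k\lesssim m+V^{k-1}+V^{k-2}$. Therefore $Y_k\lesssim V^0+m^2k$.

Let $Z_k=\sum_{3J<j\le k}Y_j$. By (\ref{ends}), $Z_k\le C_*(1+Z_{k+3}-Z_{k-2J-1})$ for large $k$, with $C_*$ independent of $k$. If $Z_k\to\infty$, this forces exponential growth of $Z_k$, which we have just excluded. Hence $Y_k$ is summable. Letting $k_1\to\infty$ in (\ref{ends}) gives
\[
T_k\triangleq\sum_{j>k}Y_j\lesssim\beta_k,\qquad k\ge3J .
\]
For $l\ge3J$ and an integer $r\ge1$, sum this over $l+2J<k\le l+2J+r$. The result is $rT_{l+2J+r}\lesssim(\rho^{-1}+J)T_l\lesssim T_l/\rho$. Thus $T_k$ halves every $O(1/\rho)$ iterations.

Finally, $T_{3J}\lesssim\beta_{3J}\lesssim m^4(1+V^0)$, and $V^k\lesssim m|x^k|^2+m|\Delta x^k|^2+U^k\lesssim m\bar Y_k$. This proves (\ref{rate}) for $k\ge3J+4$. For smaller $k$ we have $\rho k\lesssim1$, and the bound $V^k\lesssim V^0+m^2k$ suffices.
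\end{proof}

\begin{remark}
Since $z_i^k=x^k+\Delta u_i^k$, the auxiliary variables converge at the same rate. Both proofs use the sign $\mu_i^k\ge0$, through the feasible ray in Theorem \ref{t1} and the common ray in Step ii). They do not cover the variant that projects directly onto a quadratic equality.
\end{remark}

\section{Results for Randomly Generated QCQPs}\label{s4}
In place of simulations, we analyze random instances similar to those of \cite{HS,HSZ}. Independently for $i=1,\dots,m$, let $A_i$ be the Hermitian part of an $n\times n$ matrix with independent $\mathcal{CN}(0,1)$ entries. Let $b_i\sim\mathcal{CN}(0,I)$ and $\nu_i\sim\mathcal N(0,1)$, all independent. We consider two models:
\[
\text{unplanted: }c_i=\nu_i,\qquad\qquad\text{planted: }c_i=Q_i(x_{\rm feas})-2\ip{b_i}{x_{\rm feas}}+|\nu_i| .
\]
The data $A_0\succ0$, $b_0$ and $x_{\rm feas}$ are deterministic and satisfy
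\begin{equation}\label{kappa}
\lambda_{\max}(A_0)\le\kappa\lambda_{\min}(A_0),\qquad|A_0^{-1}b_0|\le\kappa,\qquad|x_{\rm feas}|\le\kappa .
\end{equation}
The random objective of \cite{HSZ}, with diagonal shift $2\sqrt n$, satisfies the first two bounds with high probability. The planted point there has norm about $\sqrt n$, whereas we require a bounded one.

\begin{theorem}\label{t3}
Fix $\kappa\ge1$ and a sufficiently small $\eps>0$, depending on $\kappa$. Assume (\ref{kappa}), and let $\rho=\eps\lambda_{\min}(A_0)/\sqrt m$. There are $\theta_1,\theta_2,\theta_3>0$, depending only on $\kappa$ and $\eps$, such that the following statements hold with probability tending to one as $n\to\infty$.
\begin{enumerate}[label=\textnormal{\alph*)}]
\item In either model, if $\eps^{-4}\le m\le\theta_1n/\log n$, then (\ref{qcqp}) has a unique global minimizer. Every trajectory converges to it and satisfies (\ref{rate}), with $c,C$ depending only on $\kappa$.
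\item In the unplanted model, if $\theta_2n/\log n\le m\le\theta_3n$, then no trajectory satisfies both $\Delta x^k\to0$ and $z_i^k-x^k\to0$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Divide the constraints by $\sqrt n$, and divide $g_0$ and $\rho$ by $\lambda_{\min}(A_0)$. This leaves (\ref{admm}) unchanged. Put $y=A_0^{-1}b_0$. Implied constants depend only on $\kappa$, and all events below have probability tending to one. We use Gaussian concentration, nets, and the standard singular value bounds for Gaussian matrices \cite{Ver}.

Firstly, we verify the geometric assumptions for $\eps^{-4}\le m\le n$. Each $A_i$ is a Gaussian unitary ensemble matrix with $\mathrm E\{A_i^2\}=I/2$. Its expected smallest eigenvalue tends to $-\sqrt2$ \cite{AGZ}, so concentration gives $\alpha_i\ge1.4$ for all $i$. For fixed unit vectors, $\ip x{A(\eta)x'}$ is centered Gaussian with variance $O(1/n)$. Nets of size $e^{O(n)}$ therefore give $\|A(\eta)\|\lesssim|\eta|$ for all $\eta$.

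The vectors $a_i(y)$ are independent centered Gaussians in $\mathbb R^{2n}$, with a common covariance between $I/(2n)$ and $CI/n$. Hence $N_x\triangleq[a_1(x),\dots,a_m(x)]$ has all its singular values of order one at $x=y$. As $\|N_x-N_y\|\lesssim|x-y|$, the same holds for $|x-y|\le c$.

For a fixed unit $x$, $(\sum_i|A_ix|^2)^{1/2}$ has mean at most $\sqrt{m/2}$ and is $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussians. A $\frac1{10}$-net gives $\|\sum_iA_i^2\|^{1/2}\le\frac{10}9(\sqrt{m/2}+C)$. For small $\eps$ this implies $\sum_iA_i^2\preceq0.9mI$, and A2) follows.

For a fixed unit $(x,t)\in\mathbb R^{2n+1}$, the covariance of $A_ix-tb_i$ has at least $2n-1$ eigenvalues no smaller than $1/(4n)$. Thus $|A_ix-tb_i|<1/2$ has probability at most $e^{-cn}$, independently in $i$. The maps $(x,t)\mapsto A_ix-tb_i$ all have norm $O(1)$, so we can choose a net of size $e^{Cn}$ that approximates them within $1/4$. The probability that $r$ indices fail at one net point is at most $e^{Cn}m^re^{-cnr}$. This tends to zero for a large constant $r$. Hence, for every $x$, all but $r$ indices satisfy $|a_i(x)|\ge\frac14(1+|x|^2)^{1/2}$.

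Consequently, A1)--A3) hold, with $K$ depending only on $\kappa$, at any KKT point with $|x^*-y|\le c$.

Next, we construct such a point. Choose a small constant $R>0$. For $|\lambda|\le R$ we have $A_0+A(\lambda)\succeq I/2$. The minimizer $x(\lambda)$ of $g_0+\sum_i\lambda_ig_i$ is then $O(1)$-Lipschitz in $\lambda$, with $x(0)=y$. The minimum value $\psi(\lambda)$ satisfies
\[
\nabla\psi=\big(g_i(x(\lambda))\big)_{i=1}^m,\qquad-CI\preceq\nabla^2\psi=-2N_{x(\lambda)}^{\mathrm T}(A_0+A(\lambda))^{-1}N_{x(\lambda)}\preceq-cI .
\]
For an index set $\mathcal S$, let $\lambda^{\mathcal S}$ maximize $\psi$ subject to $\lambda\ge0$, $|\lambda|\le R$ and $\lambda_j=0$ for $j\in\mathcal S$. Put $x^{\mathcal S}=x(\lambda^{\mathcal S})$. At any fixed bounded point, the values $g_i$ are independent and sub-Gaussian with scale $O(n^{-1/2})$. By strong concavity,
\[
|\lambda^{\mathcal S}|\lesssim|\nabla\psi(0)|\lesssim\sqrt{(m+\log n)/n}.
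\]
For $m\le\theta_3n$ with $\theta_3$ small, the constraint $|\lambda|\le R$ is thus inactive. So $(x^*,\lambda^*)\triangleq(x^\emptyset,\lambda^\emptyset)$ is a KKT pair with $|x^*-y|\le c$. It is the only KKT pair with $|\lambda|\le R$.

We estimate the entries of $\lambda^*$ by a leave-one-out argument, a technique used for instance in \cite{ZB}. For $\mathcal S\subset\mathcal T$, strong concavity and the optimality conditions give
\begin{equation}\label{loo}
c|\lambda^{\mathcal S}-\lambda^{\mathcal T}|^2\le\ip{\nabla\psi(\lambda^{\mathcal T})-\nabla\psi(\lambda^{\mathcal S})}{\lambda^{\mathcal S}-\lambda^{\mathcal T}}\le\sum_{j\in\mathcal T\setminus\mathcal S}\lambda_j^{\mathcal S}g_j(x^{\mathcal T}).
\end{equation}
Take $\mathcal S=\emptyset$ and $\mathcal T=\{i\}$. Both $\lambda_i^*$ and $g_i(x^{\{i\}})_+$ are $O(|\lambda^*-\lambda^{\{i\}}|)$, the latter because $g_i(x^*)\le0$. Hence (\ref{loo}) yields
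\begin{equation}\label{entry}
\lambda_i^*\asymp g_i(x^{\{i\}})_+ .
\end{equation}
The point $x^{\mathcal S}$ depends only on the constraints outside $\mathcal S$. To define it on the whole probability space, set it to $y$ whenever those constraints violate the above bounds on $A(\eta)$, $N_y$ or $\nabla\psi(0)$. These bounds pass to subfamilies, so nothing changes on the event considered. Conditioning on $x^{\{i\}}$ and taking a union bound in (\ref{entry}), we get
\[
\max_i\lambda_i^*\lesssim\sqrt{\log n/n}.
\]
If $m\le\theta_1n/\log n$ with $\theta_1$ small, this gives $\max_i\lambda_i^*\le\eps^3/\sqrt m=\eps^2\rho$. Theorem \ref{t2} now proves a).

Lastly, we prove b). Fix a set $\mathcal T$ of $\lceil\sqrt n\rceil$ indices. Given $x^{\mathcal T}$, the values $g_i(x^{\mathcal T})$, $i\in\mathcal T$, are independent centered Gaussians with variance of order $1/n$. Their maximum is therefore of order $\sqrt{\log n/n}$. By (\ref{loo}),
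\[
\max_{i\in\mathcal T}|x^{\{i\}}-x^{\mathcal T}|\lesssim n^{-1/4}\sqrt{\log n}=o(1).
\]
For $i\in\mathcal T$, constraint $i$ is independent of the pair $(x^{\{i\}},x^{\mathcal T})$. Given this pair, $g_i(x^{\{i\}})-g_i(x^{\mathcal T})$ is centered Gaussian with standard deviation $O(|x^{\{i\}}-x^{\mathcal T}|/\sqrt n)$. All these differences are thus $o(\sqrt{\log n/n})$. By (\ref{entry}),
\begin{equation}\label{toolarge}
\max_i\lambda_i^*\ge c\sqrt{\log n/n}>\rho
\end{equation}
once $m\ge\theta_2n/\log n$ with $\theta_2$ large.

Suppose that $\Delta x^k\to0$ and $z_i^k-x^k\to0$ along some trajectory. Put $\lambda^k=\rho\mu^k$. Then $0\le\lambda_i^k\le\rho/\alpha_i\le\rho$, so $|\lambda^k|\le\eps\le R$. By (\ref{basic}) and (\ref{slemma}),
\[
a_0(x^k)+\sum_i\lambda_i^ka_i(z_i^k)=-m\rho\Delta x^k\to0 .
\]
Hence $x^k-x(\lambda^k)\to0$, and $(x^k,\lambda^k)$ is bounded. Any cluster point is a KKT pair with $|\lambda|\le R$, so it equals $(x^*,\lambda^*)$. This gives $\max_i\lambda_i^*\le\rho$, contradicting (\ref{toolarge}).
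\end{proof}

\section{Conclusion}\label{s5}
For a strongly convex objective, the unmodified consensus-ADMM reaches the global minimizer of a nonconvex QCQP from every initialization whenever its penalty lies in the window (\ref{window}). Under the incoherence and multiplier conditions of Theorem \ref{t2}, a penalty of order $m^{-1/2}$ is admissible and gives linear convergence. In the unplanted Gaussian model, that penalty rule changes from convergence for all initializations to convergence for none at $m$ of order $n/\log n$.

The results do not cover indefinite objectives or instances whose semidefinite relaxation is inexact, and the constants in Theorems \ref{t2} and \ref{t3} are not explicit. It remains open whether a larger penalty gives convergence from every initialization for Gaussian problems with $m$ proportional to $n$.

\end{document}
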